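# Two short proofs for the Northwest corner rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

How hard is it to decide whether the Northwest corner rule solves a transportation instance optimally for some ordering of its rows and columns? And when does every ordering work? Klinz and Woeginger proved that the first problem is NP-complete, and that (for positive supplies and demands) every ordering works precisely when the cost matrix is a sum matrix.

We give short proofs of both results. The first uses no gadgets, and yields hardness even for 0-1 costs with equal supplies and equal demands. The second inspects only the first step of the rule.

*Keywords:* Transportation problem; Northwest corner rule; Hamiltonian path; duality; sum matrix.

## 1 Introduction

An instance $(C,a,b)$ of the transportation problem has sources $s_1,\ldots,s_m$ with supplies $a_i>0$, sinks $t_1,\ldots,t_n$ with demands $b_j>0$, and an $m\times n$ matrix $C=(c_{i,j})$ of non-negative costs. Total supply equals total demand, and in statements on complexity all data are rational. We write OPT for the optimal value of the linear program

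$$\begin{array}{lll} \min & \sum_{i,j} c_{i,j}\, x_{i,j} & \\ \text{s.t.} & \sum_{j} x_{i,j} = a_i & \text{for } i = 1, \ldots, m \\ & \sum_{i} x_{i,j} = b_j & \text{for } j = 1, \ldots, n \\ & x_{i,j} \geq 0 & \text{for all } i,j. \end{array}$$

This value can be computed in polynomial time; see Schrijver [9].

The *Northwest corner rule* builds a feasible solution greedily. It repeatedly ships as much as possible from the first source with remaining supply to the first sink with remaining demand. Hoffman [5] showed that the result is optimal if $C$ is a Monge matrix. In general its quality depends on the order of the rows (sources) and columns (sinks). We call a pair of row and column orderings *good* if the rule finds an optimal solution under these orderings, and *bad* otherwise. Klinz & Woeginger [6] introduced the following two problems.

> Problem: GOOD PERMUTATION
>
> Instance: A transportation instance $(C,a,b)$.
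>
> Question: Is there a good pair of orderings?

> Problem: BAD PERMUTATION
>
> Instance: A transportation instance $(C,a,b)$.
>
> Question: Is there a bad pair of orderings?

They proved that GOOD PERMUTATION is NP-complete. Their reduction from the Hamiltonian path problem in bipartite graphs describes the outputs of the rule by caterpillar trees. Dummy sources and sinks force the original vertices onto the spine of the caterpillar, and a divisibility argument rules out disconnected solutions.

In Section 2 we keep their choice of a Hamiltonian path problem, and their idea of computing OPT during the reduction. The rest becomes unnecessary if all supplies are equal and all demands are equal, since the rule then fills the same positions under all orderings. With $k$ sources and $k+1$ sinks, these positions form a path through all sources and sinks. Such supplies and demands are classical, and define the *central transportation polytope*; see De Loera & Kim [3], and Pak [8] for the size $k\times(k+1)$.

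Klinz & Woeginger also proved that BAD PERMUTATION has answer NO exactly if $C$ is a *sum matrix*, that is, if $c_{i,j}=u_i+v_j$ for suitable real numbers $u_i$ and $v_j$. For the hard direction they normalize the costs, construct a minimal set of columns with three special properties, and analyze an exchange of two rows.

In Section 3 we replace all this by complementary slackness, together with the fact that any cell can be moved into the Northwest corner. The closest earlier argument we know is a remark of Ćustić & Klinz [2, Section 1]. They use complementary slackness in the same way to show that a linear assignment instance in which all assignments have equal cost has a sum matrix.

## 2 The hardness of finding good permutations

We begin by running the rule on the supplies and demands that our reduction will use.

**Observation 2.1** *Suppose that there are $k$ sources with supply $k+1$ each, and $k+1$ sinks with demand $k$ each. Then the positive entries of the solution computed by the Northwest corner rule are*

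$$x_{i,i}=k+1-i \quad\text{and}\quad x_{i,i+1}=i \qquad\text{for } i=1,\ldots,k.$$

*Proof.* By induction, the rule enters row $i$ in column $i$, with $k+1-i$ units of demand left in that column. This is clear for $i=1$. The rule ships these $k+1-i$ units, and then ships the remaining $i\le k$ units of row $i$ to column $i+1$. That leaves a demand of $k-i$ in column $i+1$, as required. □

Our reduction starts from the following problem.

> Problem: HAMILTONIAN PATH
>
> Instance: A bipartite graph $G=(S\cup T,E)$ with sides of size $|S|=k$ and $|T|=k+1$.
>
> Question: Is there a path through all vertices of $G$?

This is a routine variant of the Hamiltonian cycle problem in bipartite graphs, which is NP-complete (Krishnamoorthy [7]; see also Garey & Johnson [4, problem GT37]). Indeed, for the cycle problem we may assume that both sides have the same size $k-1\ge2$. Pick a vertex $s$, add a copy $s'$ with the same neighbors, and attach a new leaf to each of $s$ and $s'$. The sides now have sizes $k$ and $k+1$. A Hamiltonian path must join the two new leaves, and so corresponds to a Hamiltonian cycle of the old graph cut open at $s$. Hence HAMILTONIAN PATH is NP-hard.

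From an instance $G$ of HAMILTONIAN PATH we build a transportation instance $I(G)$:

- The sources are the vertices in $S$, each with supply $k+1$.
- The sinks are the vertices in $T$, each with demand $k$.
- Shipping from $s$ to $t$ costs 0 if $[s,t]\in E$, and costs 1 otherwise.

**Lemma 2.2** *The graph $G$ has a Hamiltonian path if and only if the Northwest corner rule finds a solution of cost 0 for $I(G)$ under some pair of orderings.*

*Proof.* Let $s_1,\ldots,s_k$ and $t_1,\ldots,t_{k+1}$ be arbitrary orderings of $S$ and $T$. By Observation 2.1, the rule ships positive amounts exactly between consecutive vertices of the sequence

$$t_1,\ s_1,\ t_2,\ s_2,\ \ldots,\ t_k,\ s_k,\ t_{k+1}.$$

So its solution has cost 0 if and only if this sequence is a path in $G$. Since $|T|=|S|+1$, every Hamiltonian path in $G$ is a sequence of this form. □

Thus whenever $I(G)$ has $\mathrm{OPT}=0$, it is a YES-instance of GOOD PERMUTATION exactly if $G$ has a Hamiltonian path. For the remaining graphs we need one fixed NO-instance, whose cost matrix we borrow from [6, Example 1.2].

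**Example 2.3** *Let $G_0$ be the graph with $k=3$ and with edges $[s_i,t_i]$ and $[s_i,t_4]$ for $i=1,2,3$. If each $s_i$ ships three units to $t_i$ and one unit to $t_4$, we get a feasible solution of cost 0 for $I(G_0)$. But $G_0$ has three leaves, and hence no Hamiltonian path. By Lemma 2.2, $I(G_0)$ is a NO-instance of* GOOD PERMUTATION.

**Theorem 2.4** *The problem* GOOD PERMUTATION *is NP-complete. This holds even if all costs are 0 or 1, $n=m+1$, all supplies equal $n$, and all demands equal $m$.*

*Proof.* The problem lies in NP, since a pair of orderings can be checked by running the rule and comparing the resulting cost with OPT.

Given an instance $G$ of HAMILTONIAN PATH, we compute OPT for $I(G)$ in polynomial time. If $\mathrm{OPT}=0$, we output $I(G)$. If $\mathrm{OPT}>0$, then by Lemma 2.2 the graph $G$ has no Hamiltonian path, and we output $I(G_0)$. In both cases the output has the stated form, and it is a YES-instance if and only if $G$ has a Hamiltonian path. □

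## 3 Bad permutations and sum matrices

We now turn to BAD PERMUTATION. Our only tool is the duality theorem of linear programming [9]. For a transportation instance it provides real numbers $u_i$ and $v_j$ with

$$u_i+v_j\le c_{i,j}\ \text{ for all } i,j, \qquad\text{and}\qquad \sum_i a_iu_i+\sum_j b_jv_j=\mathrm{OPT}. \tag{1}$$

We also use that for any numbers $u_i$ and $v_j$, every feasible solution $x$ satisfies

$$\sum_{i,j}c_{i,j}\,x_{i,j} \;=\; \sum_i a_iu_i+\sum_j b_jv_j \;+\;\sum_{i,j}(c_{i,j}-u_i-v_j)\,x_{i,j}. \tag{2}$$

**Lemma 3.1** *An instance $(C,a,b)$ with positive supplies and demands has a bad pair of orderings if and only if $C$ is not a sum matrix.*

*Proof.* If $c_{i,j}=u_i+v_j$ for all $i,j$, then by (2) all feasible solutions have the same cost. Hence no pair of orderings is bad.

If $C$ is not a sum matrix, choose $u_i$ and $v_j$ as in (1). Then some cell $(p,q)$ has $c_{p,q}>u_p+v_q$. Take any orderings that start with row $p$ and column $q$. In its first step the rule sets $x_{p,q}=\min\{a_p,b_q\}>0$. So the last sum in (2) has one positive term and no negative term, and the cost of the solution exceeds OPT. □

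A matrix is a sum matrix if and only if $c_{i,j}=c_{i,1}+c_{1,j}-c_{1,1}$ for all $i,j$. Checking these equations takes $O(mn)$ arithmetic operations, which gives the second result.

**Theorem 3.2** *For positive supplies and demands,* BAD PERMUTATION *can be decided in polynomial time. Its answer is NO exactly if the cost matrix is a sum matrix.* □

## 4 Conclusions

We have reproved both theorems of Klinz & Woeginger [6]. The existence of a good pair of orderings is hard to decide already for equal supplies and equal demands, where the rule simply traces a path. A bad pair is obtained by moving any cell with positive reduced cost $c_{p,q}-u_p-v_q$ into the corner.

The closing question in [6] asks how the sum matrix characterization relates to that of traveling salesman instances in which all tours have equal length (due to Berenguer [1]; see also [2]). Our proof shows that Lemma 3.1 has the same explanation as the corresponding statement for the assignment problem: every cell is used by some optimal solution, so every dual constraint is tight. It does not by itself give the statement on tours, since there optimality among tours need not imply optimality for the linear program.
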